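# Pole Position: Positional Encodings Are Worth Exactly One Layer in Causal Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal transformer without positional encodings (NoPE) can compute positions in its first layer, so one extra layer replaces absolute, rotary or ALiBi encodings. We ask whether a deep network ever needs that layer. We view transformers as message-passing networks on a graph in which position is in-degree, and transfer to them the principle that degree-aware networks are one step ahead of anonymous ones. Our results imply that (i) the extra layer is needed at every depth $L$: an explicit task on bit strings of length $n$ requires size $O(\log^2 n)$ with any of these encodings and $n^{\Omega(1/L^2)}$ without; (ii) at every depth, rotary and absolute encodings are in turn one layer ahead of all additive attention biases; and (iii) two NoPE layers solve associative recall with size $\widetilde\Theta(\sqrt n)$ and no less. The lower bounds are unconditional and allow arbitrary feed-forward maps.

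## 1 Introduction

Transformers usually learn about word order from a positional encoding. Common choices are absolute encodings (APE) [16], rotary encodings (RoPE) [15], and additive biases such as ALiBi [11] and that of T5 [12]. Under a causal mask one may also use no encoding at all, and the resulting language models are competitive [6].

The accepted explanation is due to Kazemnejad et al. [8]: the first layer can compute the position of every token. Hence $L+1$ NoPE layers simulate $L$ layers with absolute encodings, as also noted in [5]. One layer needs an encoding to see order, whereas for deeper networks encodings are regarded as inessential [7]. This leaves a basic question.

> *At a given depth, does a positional encoding increase what a small causal transformer can compute, and does it matter which one is used?*

The evidence in this direction concerns single layers. A NoPE head cannot realise a previous-token pattern [1], and one layer with a shift-invariant encoding cannot copy [17]. A deep network, however, can compute positions in one head while its other heads do useful work, so it might never fall behind. The multi-layer lower bound of Chen, Peng and Wu [2], extended to hybrid models in [19], holds regardless of the encoding and therefore does not compare encodings. The depth hierarchies of [18] concern constant precision, where a token cannot store its position. To our knowledge, the question has been open at logarithmic precision for every depth $L\ge2$.

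Our starting point is a result on graph neural networks. Geerts, Mazowiecki and Pérez [4] compare *anonymous* message-passing networks with *degree-aware* ones, whose messages may depend on the degrees of sender and receiver. They prove that degree-aware networks are at most one step ahead, that this lead can occur, and that it disappears in graph convolutions that use only the receiver's degree. In the graph of a causal mask, token $i$ has in-degree $i$. A positional encoding is therefore degree information, and their results suggest what the answer should be.

One obstacle remains. Messages in [4] have unbounded size, and on the causal graph two such rounds already reveal the entire input. We have to show that, with bounded size, a lead gained in the first layer survives all later ones.

**Contributions.** For transformers without positional encodings, we show the following (Theorem 5.1).

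- (i) For every $L\geq2$, ALiBi, RoPE and APE solve a task on bit strings with $L$ layers of polylogarithmic size, whereas $L$ NoPE layers need polynomial size. This persists if the first layer may use the receiver's position and all other layers may use any encoding.
- (ii) For associative recall, the task behind induction heads [10], the optimal size of two NoPE layers is $\widetilde\Theta(\sqrt n)$. A small NoPE transformer thus needs three layers. The earlier lower bound for induction heads [13] excludes one layer.

For transformers with positional encodings, we show the following (Theorem 6.1).

- (iii) At every depth, RoPE and APE solve a task with polylogarithmic size for which every additive bias needs polynomial size.
- (iv) On that task, the optimal size is inversely proportional, up to logarithmic factors, to a *positional rank* of the first layer.

Writing $\prec$ for "strictly weaker at polylogarithmic size" and superscripts for depth, we obtain for every $L\ge2$

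$$\mathsf{NoPE}^L\prec\mathsf{ALiBi}^L\prec\mathsf{APE}^L\prec\mathsf{NoPE}^{L+1},\qquad \mathsf{NoPE}^L\prec\mathsf{RoPE}^L\prec\mathsf{NoPE}^{L+1}.\tag{1}$$

The last separation in each chain is essentially the depth hierarchy of [2]. The separations at equal depth are new. To carry a first-layer lead through the network, we use a variant of the composition task and the *indistinguishable decompositions* of [2]. We prove the version we need in full. It can start after the first layers, handles exact softmax, and has exponent $\Omega(1/L^2)$ in place of $2^{-4L}$.

**Structure of the paper.** Section 2 contains two counting tools. Section 3 presents transformers as message-passing networks, and Section 4 explains how we compare them. Sections 5 and 6 treat transformers without and with positional encodings. Section 7 concludes.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\log$ has base two. For fixed depth, $\widetilde\Theta$ hides polylogarithmic factors.

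**Deficiency.** The *deficiency* of a nonempty subset $R$ of a finite set $X$ is $\log(|X|/|R|)$. If a function takes at most $2^c$ values on $R$, then it is constant on a subset whose deficiency is larger by at most $c$. We call passing to this subset *fixing the function at cost $c$*.

**Rounding.** A *$p$-bit rounding* is a nondecreasing map $\mathrm{rd}:\mathbb R\to\mathbb R$ with at most $2^p$ values. Fixed-point and floating-point rounding are examples. Partial sums inside a softmax are real numbers, so they cannot be fixed at small cost. The next lemma lets us fix their effect on the rounded output. A related VC-dimension argument is used for one real-valued layer in [9].

**Lemma 2.1.** *Let $n\geq 2$, $p\ge\log n$ and $M\le n^2$. Let $\mathrm{rd}$ be a $p$-bit rounding, and let $\varphi_e,\psi_e$, for $e\in[M]$, be affine functions on $\mathbb R^D$. On the set where all $\psi_e$ are positive, the map*

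$$u\mapsto\bigl(\mathrm{rd}(\varphi_e(u)/\psi_e(u))\bigr)_{e\in[M]}$$

*takes at most $2^{4Dp}$ values.*

*Proof.* The value $\mathrm{rd}(y)$ is determined by the signs of $y-\theta$, in $\{-,0,+\}$, for at most $2^p-1$ thresholds $\theta$. So the map is determined by the signs of $N\le M(2^p-1)$ affine functions $\varphi_e-\theta\psi_e$.

Let $c(N,D)$ be the largest possible number of sign vectors. The points with a given sign vector form a convex set. A further affine function splits this set into at most three parts, and only if the set meets its zero hyperplane. Thus $c(N,D)\le c(N-1,D)+2c(N-1,D-1)$, with $c(0,D)=c(N,0)=1$. By induction,

$$c(N,D)\le(2N+1)^D\le(M2^{p+1})^D\le2^{4Dp}.\qquad\square$$

## 3 Causal transformers as message-passing networks

We define the model in Section 3.1, give examples in Section 3.2, and discuss our conventions in Section 3.3.

### 3.1 Definition

An input is a string $\sigma_1\cdots\sigma_n$ over a finite alphabet. It starts with a symbol $\vdash$ that occurs nowhere else. Position $i$ initially has the label $\ell_i^{(0)}=\sigma_i$.

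A *transformer* has $L$ layers of $H$ heads. Each head has a $p$-bit rounding, where $p\ge\log n$, and a message function $\mathrm{Msg}(x,y,i,j)\in\mathbb R^d\times\mathbb R_{\ge0}$ whose last coordinate is positive when $i=j$. Layer $t$ acts as follows.

**Message passing.** At position $i$, each head computes

$$(\mathbf m,z)=\sum_{j\le i}\mathrm{Msg}\bigl(\ell_i^{(t-1)},\ell_j^{(t-1)},i,j\bigr)$$

and outputs $\mathrm{rd}(\mathbf m/z)$, rounded coordinatewise.

**Updating.** The label $\ell_i^{(t)}$ consists of $\ell_i^{(t-1)}$ and the outputs of the $H$ heads.

The answer is a function of $\ell_n^{(L)}$. The *size* of the transformer is $s=Hdp$, the number of bits a position receives per layer. We often use *causality*: the labels of position $i$ depend only on $\sigma_1\cdots\sigma_i$.

Two restrictions on the use of positions will matter.

**Definition 3.1.** A layer is *sender-blind* if none of its message functions depends on $j$. It has *positional rank* at most $r$ if each of its message functions can be written as

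$$\mathrm{Msg}(x,y,i,j)=\sum_{\rho=1}^r c_\rho(i,j)\,\mu_\rho(x,y,i)$$

with scalar functions $c_\rho$ and vector functions $\mu_\rho$. ∎

If the first layer is sender-blind, then $\ell^{(1)}_i$ is determined by $\sigma_i$ and the multiset of symbols in $\sigma_1\cdots\sigma_i$. Rank one is the analogue of the degree normalisations in [4], which multiply a label-dependent message by a degree-dependent scalar.

### 3.2 Examples

**Example 3.2 (Encodings).** A softmax head with score $S$ and value $V$ has $\mathrm{Msg}=e^S(V,1)$. We consider the following classes, in which $\mathsf q,\mathsf k,\mathsf v$ are arbitrary maps chosen per head.

| Class | Score $S$ | Value $V$ |
|---|---|---|
| $\mathsf{NoPE}$ | $\langle\mathsf q(x),\mathsf k(y)\rangle$ | $\mathsf v(y)$ |
| $\mathsf{ALiBi}$ | $\langle\mathsf q(x),\mathsf k(y)\rangle-\eta(i-j)$, with slope $\eta\ge0$ | $\mathsf v(y)$ |
| $\mathsf{Bias}$ | $\langle\mathsf q(x),\mathsf k(y)\rangle+B(i,j)$, with $B$ arbitrary | $\mathsf v(y)$ |
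| $\mathsf{RoPE}$ | $\langle \mathbf R^i\mathsf q(x),\mathbf R^j\mathsf k(y)\rangle$ | $\mathsf v(y)$ |
| $\mathsf{APE}$ | $\langle\mathsf q(x,i),\mathsf k(y,j)\rangle$ | $\mathsf v(y,j)$ |

Here $\mathbf R$ is a direct sum of plane rotations, possibly by angle zero. We allow $B(i,j)=-\infty$ for $j<i$, which covers sliding windows.

Both $\mathsf{ALiBi}$ and $\mathsf{RoPE}$ contain $\mathsf{NoPE}$ and are contained in $\mathsf{APE}$. For ALiBi, append $(-\eta i,\eta)$ to the query and $(1,j)$ to the key.

NoPE layers are sender-blind. Bias layers have rank one, with $c_1=e^{B}$. Encodings of period $r$, and relative embeddings [14] with $r$ distance classes, have rank at most $r$. ∎

Our constructions use $d=1$, values in $[0,1]$, and fixed-point rounding with $p=\lceil4\log n\rceil+2$. The rounding error is then at most $1/(4n^4)$.

**Example 3.3 (Position head [8]).** A NoPE head with score $0$, value $1$ on $\vdash$ and value $0$ elsewhere computes $1/i$. Its rounded output determines $i$. This is the counterpart of the degree-counting round of [4]. ∎

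**Example 3.4 (Selection and lookup).** Put $\beta=\ln(8n^2)$. Suppose the scores seen by a position are $\beta g(j)$, up to a term independent of $j$, and $g(j^*)\ge g(j)+1$ for all $j\ne j^*$. The other positions then have total weight at most $1/(8n)$, so the output is within $1/(4n)$ of the value at $j^*$. This determines that value if all values are multiples of $1/J$ for some $J\le n$. We say that the head *selects* $j^*$.

In particular, if the label of position $n$ determines $j^*$, one head can *look up* the bit stored at $j^*$.

- With APE, take $g(j)=2j^*j-j^2$. This is a NoPE head whenever every label determines its own position.
- With RoPE, let $\mathbf R$ rotate by $1/n$, and take $\mathsf k=(1,0)$ and $\mathsf q=3n^2\beta\,\mathbf R^{j^*-n}(1,0)$. Then $g(j)=3n^2\cos((j-j^*)/n)$. The gap is at least one because $1-\cos\alpha\ge\alpha^2/3$ for $|\alpha|\le1$. ∎

### 3.3 On the choice of formalism

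As in [2], the transformer may depend on $n$, and local computations are unrestricted. In a standard architecture whose attention outputs are rounded, the residual stream at position $i$ is a function of our label and of $i$. Without absolute encodings it is a function of the label alone. Our lower bounds therefore cover all embeddings, feed-forward networks, residual connections and token-wise normalisations.

The size does not charge for the dimension of queries and keys, which strengthens the lower bounds. This dimension is constant in all our constructions for specific tasks, except the two-layer NoPE construction in Proposition 5.5.

## 4 Comparing the expressive power of classes of transformers

A *task* is a Boolean function on a set of inputs of one length $n$. For a class $\mathcal M$, we write $\mathcal M^L$ for its members with $L$ layers.

**Definition 4.1.** A class $\mathcal M_1$ is *weaker* than $\mathcal M_2$, written $\mathcal M_1\preceq\mathcal M_2$, if every family of tasks computed in $\mathcal M_1$ with size $(\log n)^{O(1)}$ is also computed in $\mathcal M_2$ with such size. We write $\mathcal M_1\prec\mathcal M_2$ if, in addition, the converse fails. ∎

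### 4.1 Chains of lookups

Fix $k\ge1$. Let $\lambda$ be the power of two with $4k\le\lambda<8k$, and let $K\ge\lambda$ be a power of two. Put

$$T_i=\lambda^{i-1}K^{k-i}\quad(i<k),\qquad T_k=2,\qquad A_1=[K],\qquad A_{i+1}=A_i\times[T_i]\times[K].$$

The elements of $A_i$ are *addresses*. Their number is $m_i=K^iT_1\cdots T_{i-1}$. Let $F_i$ be the set of *tables* $f_i:A_i\to[T_i]$, and let $W=[K]^k$. Given tables $f_1,\dots,f_k$ and a *question* $w\in W$, define

$$a_1=w_1,\qquad a_{i+1}=\bigl(a_i,f_i(a_i),w_{i+1}\bigr).$$

The answer is $f_k(a_k)$, read as a bit. The input is $\vdash f_k\,f_{k-1}\cdots f_1\,w$, where $f_i$ is written as $m_i\log T_i$ bits in a fixed order. We use three formats.

- In $\mathrm{Chain}^{\rm tok}_k$, the question is a single symbol.
- In $\mathrm{Chain}^{\rm bin}_k$, each of the $k\log K$ bits of the question is written as $01$ or $10$ (the Manchester code). The alphabet is $\{\vdash,0,1\}$.
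- In $\mathrm{Chain}^{\rm tag}_k$, the question is a single symbol, and a table bit $c$ at position $j$ is written as the symbol $(j,c)$.

Put $b=2k\log K$. In each format, the question and each table entry occupy at most $b$ positions.

We have $m_k=\lambda^{(k-1)(k-2)/2}K^{k(k+1)/2}$. A table $f_i$ with $i<k$ occupies at most $m_iT_i\le m_k/K$ positions, and $b\le 2\log m_k\le m_k$. Hence $m_k\le n\le3m_k$. It follows that $|W|\le n$, that $b\le2\log n$, and that $n\le(\lambda K)^{k(k+1)/2}$. Our lower bounds will be in terms of

$$K^*:=\frac{K}{4\lambda^3b}=\Omega\!\left(\frac{n^{2/(k(k+1))}}{k^4\log n}\right).\tag{2}$$

### 4.2 A late start cannot be made up

With $b$ lookup heads, each layer can follow one link of the chain. We show that a small transformer which has learnt nothing useful after $\tau$ layers still needs $k$ more.

**Definition 4.2.** A transformer is *$\tau$ layers late* if there is a set $R_0\subseteq F_1\times\dots\times F_k$ of deficiency at most $K/(2\lambda)$ with the following property. For tables in $R_0$ and all $w\in W$, the labels of the question positions after $\tau$ layers depend only on $w$. ∎

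**Proposition 4.3.** *Let $\tau\in\{0,1,2\}$. In any of the three formats, a transformer of size $s\le K^*$ with $L=\tau+k-1$ layers that is $\tau$ layers late does not compute $\mathrm{Chain}_k$.*

*Proof.* Following the strategy of [2], we keep a few candidates for the small tables and many choices for the large ones. For $i=0,\dots,k-1$, we construct nonempty sets $Z_j\subseteq F_j$ with $|Z_j|\le\lambda T_j$, for $j\le i$, and a set $R_i\subseteq F_{i+1}\times\dots\times F_k$. We call the elements of $S_i=W\times Z_1\times\dots\times Z_i$ *scenarios*. A scenario in $S_i$ determines the address $a_{i+1}$, which we say it *reaches*. We maintain three invariants.

- **(I1)** The deficiency of $R_i$ is at most $m_{i+1}/(2\lambda)$.
- **(I2)** At most a fraction $2i/\lambda$ of $A_{i+1}$ is reached by no scenario in $S_i$.
- **(I3)** On inputs from $S_i\times R_i$, the scenario determines the labels of the question positions after $\tau+i$ layers. It also determines the labels of all positions in tables $1,\dots,i$ after all $L$ layers.

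For $i=0$, these follow from Definition 4.2. Suppose they hold for $i-1$, where $1\le i<k$. Write $m=m_i$, $T=T_i$ and $Y=F_{i+1}\times\dots\times F_k$. We first choose the candidates, by dependent random choice [3].

**Lemma 4.4.** *There are a set $Z_i\subseteq F_i$ of at most $\lambda T$ tables and a set $R'\subseteq Y$ of deficiency at most $mT$ such that $Z_i\times R'\subseteq R_{i-1}$, and all but a fraction $2/\lambda$ of the pairs in $A_i\times[T]$ have the form $(a,z(a))$ with $z\in Z_i$.*

*Proof.* Draw $z_1,\dots,z_{\lambda T}\in F_i$ and $y\in Y$ independently and uniformly. By (I1) and Jensen's inequality over $y$, all pairs $(z_j,y)$ lie in $R_{i-1}$ with probability at least

$$\bigl(2^{-m/(2\lambda)}\bigr)^{\lambda T}=2^{-mT/2}.$$

Fix $U\subseteq A_i\times[T]$ of cardinality $2mT/\lambda$, and let $u_a$ count its pairs with first component $a$. The graph of one random table avoids $U$ with probability $\prod_a(1-u_a/T)\le e^{-2m/\lambda}$. So the probability that some such $U$ is avoided by all $\lambda T$ tables is at most $2^{mT}e^{-2mT}\le2^{-mT}$.

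With probability at least $2^{-mT/2}-2^{-mT}\ge2^{-mT}$, the first event occurs and the second does not. Fix tables $z_j$ for which this probability over $y$ is still at least $2^{-mT}$. Let $Z_i$ consist of these tables and $R'$ of the successful $y$. $\square$

This gives (I2). Indeed, $a_i$ does not depend on $w_{i+1}$. So if $a$ is reached from $S_{i-1}$, then $(a,z(a),c)$ is reached from $S_i$ for all $z\in Z_i$ and $c\in[K]$. The unreached fraction thus grows by at most $2/\lambda$.

We now shrink $R'$ twice to obtain (I3). Since $Z_i\times R'\subseteq R_{i-1}$, the labels covered by (I3) for $i-1$ remain determined by the scenario in $S_{i-1}$.

*The labels in table $i$.* By causality, these depend only on $z\in Z_i$ and $y\in R'$. There are at most $bm$ positions, and each receives $Ls\le\lambda s$ bits in total. We fix their labels for all $z\in Z_i$ at cost $\lambda^2bs\,mT$. Call the resulting set $R''$.

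*The question labels in layer $\tau+i$.* Consider a scenario $\xi\in S_{i-1}$, a question position, and a head of this layer. The receiver's label is determined by $\xi$. On input $(\xi,z,y)$ with $z\in Z_i$ and $y\in R''$, the sum of the messages has the form

$$u(y)+v(z)\in\mathbb R^{d+1}.$$

Here $u(y)$ collects the messages from $\vdash$ and tables $i+1,\dots,k$. It is independent of $z$, because neither the receiver's label nor these senders' labels depend on $z$. The term $v(z)$ collects the other messages. Their senders' labels do not depend on $y$, by the induction hypothesis and the choice of $R''$.

Apply Lemma 2.1 with $D=d+1\le2d$ and $M=d|Z_i|$. We have $M\le n^2$, since $d\le K\le n$ and $|Z_i|\le m_{i+1}\le n$. So the outputs of this head can be fixed for all $z\in Z_i$ together at cost $8dp$. Moreover,

$$|S_{i-1}|\le K^k\lambda^{i-1}T_1\cdots T_{i-1}=mT.$$

Treating all scenarios, question positions and heads therefore costs at most $8bs\,mT$.

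The resulting set $R_i$ satisfies (I3). It also satisfies (I1), because its deficiency is at most

$$(1+\lambda^2bs+8bs)\,mT\le2\lambda^2bs\,\frac{m_{i+1}}K\le\frac{m_{i+1}}{2\lambda}.$$

Finally, take $i=k-1$. By (I2), at least half of $A_k$ is reached. If all tables in $R_{k-1}$ agreed on all reached addresses, the deficiency would be at least $m_k/2$, contrary to (I1). So some scenario has different answers under two tables in $R_{k-1}$. By (I3), the final label of position $n$ is the same on both inputs. $\square$

## 5 The expressive power of transformers without positional encodings

We now compare NoPE with the other classes. The main result of this section is as follows.

**Theorem 5.1.** *Let $L\ge2$.*

1. *$\mathsf{APE}^L\preceq\mathsf{NoPE}^{L+1}$.*
2. *The task $\mathrm{Chain}^{\rm bin}_{L-1}$ is computed with size $O(\log^2n)$ in each of $\mathsf{ALiBi}^L$, $\mathsf{RoPE}^L$ and $\mathsf{APE}^L$. Every $L$-layer transformer with a sender-blind first layer that computes it has size*
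$$\Omega\bigl(n^{2/(L(L-1))}/(L^4\log n)\bigr).$$
3. *Associative recall is computed with size $O(\log n)$ in $\mathsf{ALiBi}^2$ and in $\mathsf{NoPE}^3$. Its optimal size in $\mathsf{NoPE}^2$ is $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$.*

We prove the first two items in Section 5.1 and the third in Section 5.2.

### 5.1 Transformers of arbitrary depth

**Proposition 5.2 (Based on [8]).** *Every transformer in $\mathsf{APE}^L$ of size $s$ is simulated in $\mathsf{NoPE}^{L+1}$ with size $O(s)$.*

*Proof.* Start with a layer containing a position head. Every label then determines its position. So the maps $\mathsf q(x,i)$, $\mathsf k(y,j)$ and $\mathsf v(y,j)$ of layer $t$ can be used in layer $t+1$ as functions of labels alone. The position head needs $O(\log n)=O(p)$ bits. $\square$

We next show that the additional layer cannot be avoided. The separating example of [4] has two vertices whose neighbours carry the same labels but have different degrees. The Manchester code creates this situation for all questions at once.

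**Proposition 5.3.** *Let $L=k+1$. The task $\mathrm{Chain}^{\rm bin}_k$ is computed with size $O(\log^2n)$ in $\mathsf{ALiBi}^L$, $\mathsf{RoPE}^L$ and $\mathsf{APE}^L$. It is not computed by any $L$-layer transformer of size $s\le K^*$ with a sender-blind first layer.*

*Proof.* With RoPE or APE, position $n$ looks up the $b$ question symbols in layer $1$. In layer $i+1$ it knows $a_i$ and looks up the at most $b$ bits of $f_i(a_i)$.

With ALiBi, the first layer has a position head and a head with zero queries and slope $\ln4$. Reading $\vdash$ as $0$, the latter computes $\sum_j4^j\sigma_j/\sum_j4^j$ at position $n$. Take two inputs with different questions, and let $j>n-b$ be the last position where they differ. Their numerators differ by more than $\frac23 4^j$, and the denominator is less than $\frac43 4^n$. The quotients thus differ by more than $2\cdot4^{-b}\ge2n^{-4}$, so the rounded output determines $w$. All labels now determine their positions, and $k$ layers of lookups follow as before.

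For the lower bound, we show that the transformer is two layers late. Fix the total number of ones in the tables, at cost $\log n\le s$. Every complete pair in the question contains one $0$ and one $1$. Hence the multiset of symbols up to a question position is determined by that position and its own symbol. So is its label after layer $1$.

Now consider a question position, a symbol $c\in\{0,1\}$, and a head of layer $2$. For the questions $w$ that put $c$ at this position, the sum of the messages is $u+v(w)$. Here $u$ comes from $\vdash$ and the tables and does not depend on $w$, while $v(w)$ comes from the question and does not depend on the tables. By Lemma 2.1, with $D=d+1$ and $M\le d|W|\le n^2$, we can fix the outputs for all these $w$ at cost $8dp$.

There are $2b$ choices of position and symbol. The total cost is therefore at most

$$s+16bs\le17bs\le \frac{17K}{4\lambda^3}\le \frac K{2\lambda}.$$

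So the transformer is two layers late, and Proposition 4.3 applies with $\tau=2$. $\square$

Together with (2), this proves the second item of Theorem 5.1. In particular, an attention temperature that depends on the receiver's position cannot replace an encoding, since it leaves the first layer sender-blind.

### 5.2 Associative recall

The gap already appears on a standard task. There are $N$ key symbols, numbered $1,\dots,N$ and distinct from the bits. An input of *associative recall* is

$$\vdash\ \kappa_1\,v_1\ \kappa_2\,v_2\cdots\kappa_N\,v_N\ a,$$

where $\kappa_1,\dots,\kappa_N$ lists all keys in some order, the $v_j$ are bits, and $a$ is a key. The answer is the bit following the first occurrence of $a$. Here $n=2N+2$.

**Proposition 5.4.** *Every two-layer transformer with a sender-blind first layer that computes associative recall has size $s>\sqrt N/13$.*

*Proof.* Suppose that $N\ge169s^2$. Put $m=17s$ and $U=N-2m$, so that $U\ge7ms$. Reserve keys $e_g,e'_g$ for $g\in[m]$, and call the other $U$ keys *free*.

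Given a map $\pi$ from the free keys to $[m]$ and a vector $x\in\{0,1\}^m$, we form inputs with $m$ segments. Segment $g$ lists $e_g$ and then the keys of $\pi^{-1}(g)$ in some order. Each of these keys is followed by $0$, except that the last one is followed by the three symbols

$$x_g,\quad e'_g,\quad1-x_g.$$

We call these three positions *gadget $g$*. The multiset of symbols in a gadget does not depend on $x$. Since the first layer is sender-blind, the following hold after that layer.

- (a) Labels outside the gadgets do not depend on $x$.
- (b) The positions of gadget $g$ depend only on $\pi$, and its labels depend only on $\pi$ and $x_g$. Neither depends on the orders chosen within segments.
- (c) The label of position $n$ depends only on $a$.

The *profile* of $\pi$ records, for each $g$, the position of gadget $g$ and its three labels under both values of $x_g$. There are at most $(n2^{6s})^m\le2^{7ms}\le2^U$ profiles. So some set $\Pi$ of at least $(m/2)^U$ maps shares one profile. Consequently, for some free key $a$, the set $G=\{\pi(a):\pi\in\Pi\}$ has at least $m/2$ elements.

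For each $g\in G$, choose $\pi_g\in\Pi$ with $\pi_g(a)=g$, and order the segments so that $a$ immediately precedes gadget $g$. With final symbol $a$, this gives an input $\sigma(g,x)$ whose answer is $x_g$.

Consider a head of layer $2$ at position $n$. By (c), the receiver's label is the same on all these inputs. By (b) and the common profile, the gadgets contribute a vector $u(x)$ independent of $g$. By (a), the other positions contribute a vector $v(g)$ independent of $x$.

Apply Lemma 2.1 to each head, with $D=d+1$ and $M=d|G|\le n^2$. As $x$ varies, the tuple of answers on $(\sigma(g,x))_{g\in G}$ takes at most $2^{8s}$ values. Correctness requires $2^{|G|}\ge2^{17s/2}$ values, a contradiction. $\square$

The square root is the right order, because a NoPE layer can count keys in buckets.

**Proposition 5.5.** *Associative recall is computed with size $O(\log n)$ in $\mathsf{ALiBi}^2$ and in $\mathsf{NoPE}^3$. It is computed in $\mathsf{NoPE}^2$ with size $O(\sqrt n\log n)$ and query–key dimension $O(\sqrt n)$.*

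*Proof.* We describe each head by its function $g$, as in Example 3.4.

With ALiBi, the first layer uses $g(j)=j-2n\,\mathbf 1[\sigma_j\text{ is not a key}]$. This selects the most recent key. Its value is its number divided by $N$, and other symbols have value $0$. Every bit position $j$ thus learns the number $\nu_j$ of the preceding key. Put $\nu_j=0$ elsewhere. The second layer selects the answer with $g(j)=-(\nu_j-a)^2$. Proposition 5.2 then gives the claim for $\mathsf{NoPE}^3$.

For $\mathsf{NoPE}^2$, split the keys into $J=\lceil\sqrt N\rceil$ buckets of at most $J$ keys. Let $c_\gamma(j)$ count the occurrences of keys from bucket $\gamma$ in $\sigma_1\cdots\sigma_j$. The first layer has a position head and, for each bucket, a head with score $0$ that averages the indicator of that bucket. Afterwards position $j$ knows $j$ and all $c_\gamma(j)$.

Let $\gamma$ be the bucket of $a$. For each $c\in[J]$, the second layer has a head with

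$$g(j)=-2n\,(c_\gamma(j)-c)^2-2n\,\mathbf 1[\sigma_j\text{ is not a bit}]-j.$$

This is an inner product in $\mathbb R^J$, with the $\gamma$-th unit vector as query. The head reads the bit following the $c$-th listed key of bucket $\gamma$, if that key exists.

One further head selects the first occurrence of $a$ using $g(j)=-2n(\sigma_j-a)^2-j$, where keys stand for their numbers and other symbols for $0$. The value at a key is the count of its own bucket divided by $J$, capped at $1$, and it is $0$ elsewhere. This head reveals which of the $J$ bits is the answer. Each layer has $J+1$ heads with $d=1$. $\square$

## 6 The expressive power of transformers with positional encodings

ALiBi, RoPE and APE are all ahead of NoPE. We now compare encodings with each other. The main result of this section is as follows.

**Theorem 6.1.** *Let $L\ge1$.*

1. *The task $\mathrm{Chain}^{\rm tok}_L$ is computed with size $O(\log^2n)$ in $\mathsf{RoPE}^L$ and $\mathsf{APE}^L$. In $\mathsf{Bias}^L$ it requires size*
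$$\Omega\bigl(n^{2/(L(L+1))}/(L^4\log n)\bigr).$$
2. *For $1\le r\le K$, the optimal size for this task among $L$-layer transformers whose first layer has positional rank at most $r$ is $\widetilde\Theta(K/r)$.*
3. *The task $\mathrm{Chain}^{\rm tag}_{L+1}$ is computed with size $O(\log^2n)$ in $\mathsf{NoPE}^{L+1}$. For fixed $L$, every $L$-layer transformer computing it has size $n^{\Omega(1/L^2)}$.*

### 6.1 Positional rank

Under an additive bias, a head's preference among positions does not depend on the question. Under RoPE, the question can choose the position. Positional rank measures how much choice it has.

**Proposition 6.2.** *Let $L=k$. If an $L$-layer transformer of size $s$ computes $\mathrm{Chain}^{\rm tok}_k$ and its first layer has positional rank at most $r$, then $rs>K^*$.*

*Proof.* Suppose that $rs\le K^*$. We show that the transformer is one layer late. For a head of the first layer, put

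$$u_{\rho,y}=\sum_{j:\,\sigma_j=y}c_\rho(n,j)\qquad(\rho\in[r],\ y\in\{0,1\}).$$

These $2r$ numbers depend on the tables but not on $w$. The sum of the messages to position $n$ is

$$\mathrm{Msg}(w,\vdash,n,1)+\mathrm{Msg}(w,w,n,n)+\sum_{\rho,y}u_{\rho,y}\,\mu_\rho(w,y,n),$$

which is affine in $u$ for each $w$. By Lemma 2.1, with $D=2r$ and $M=d|W|\le n^2$, we can fix the outputs of this head for all questions together at cost $8rp$.

The cost for all heads is at most $8rs\le8K^*\le K/(2\lambda)$. So the transformer is one layer late, and Proposition 4.3 with $\tau=1$ gives a contradiction. $\square$

This bound is attained, up to logarithmic factors, at every rank.

**Proposition 6.3.** *Let $L=k$. The task $\mathrm{Chain}^{\rm tok}_k$ is computed with size $O(\log^2n)$ in $\mathsf{RoPE}^L$ and $\mathsf{APE}^L$. For $1\le r\le K$, it is computed in $\mathsf{APE}^L$ with size $O((K/r)\log^2n)$ and a first layer of positional rank at most $r$.*

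*Proof.* Position $n$ knows $w$ from the start. In layer $i$ it looks up $f_i(a_i)$ with at most $b$ heads. This proves the first claim.

For the second, split the $K$ entries of $f_1$ into $r$ nonempty groups of at most $\lceil K/r\rceil$ entries. In the first layer, look up the whole group containing entry $w_1$, with at most $b\lceil K/r\rceil$ heads. The target $j^*$ of each head depends only on a group index $\gamma(x)\in[r]$ of the receiver's symbol $x$, where we put $\gamma(x)=1$ for symbols that are not questions. Hence

$$\mathrm{Msg}(x,y,i,j)=\sum_{\rho=1}^r e^{\beta(2j^*_\rho j-j^2)}\cdot\mathbf 1[\gamma(x)=\rho]\,(\mathsf v(y),1),$$

which has rank at most $r$. The other layers are unchanged. $\square$

Bias layers have rank one, so these two propositions and (2) prove the first two items of Theorem 6.1.

**Remark 6.4.** The advantage of RoPE and APE lies entirely in the first layer. If that layer also has a position head, all later layers can be made NoPE layers, as in Proposition 5.2. Conversely, Propositions 5.3 and 6.2 put no restriction on later layers. A single rotary frequency in the first layer can thus achieve what arbitrary encodings in all the other layers cannot. ∎

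### 6.2 The lead never exceeds one layer

It remains to check that an additional layer is strictly better than an encoding.

**Proposition 6.5 (Based on [2]).** *Let $k=L+1$. The task $\mathrm{Chain}^{\rm tag}_k$ is computed with size $O(\log^2n)$ in $\mathsf{NoPE}^{L+1}$, and by no $L$-layer transformer of size at most $K^*$.*

*Proof.* In this format every symbol determines its position, so NoPE layer $i$ can look up $f_i(a_i)$. Every transformer is zero layers late, with $R_0=F_1\times\dots\times F_k$. The lower bound is therefore Proposition 4.3 with $\tau=0$. $\square$

This completes the proof of Theorem 6.1. The inclusions in (1) follow from Example 3.2 and Proposition 5.2. Their strictness is summarised in Table 1.

| Task | Size $O(\log^2 n)$ suffices in | Polynomial size is needed in | Propositions |
|---|---|---|---|
| $\mathrm{Chain}^{\rm bin}_{L-1}$ | $\mathsf{ALiBi}^L$, $\mathsf{RoPE}^L$, $\mathsf{APE}^L$ | $\mathsf{NoPE}^L$ | 5.3 |
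| $\mathrm{Chain}^{\rm tok}_{L}$ | $\mathsf{RoPE}^L$, $\mathsf{APE}^L$ | $\mathsf{Bias}^L$, hence $\mathsf{ALiBi}^L$ | 6.2, 6.3 |
| $\mathrm{Chain}^{\rm tag}_{L+1}$ | $\mathsf{NoPE}^{L+1}$ | every $L$-layer class | 6.5 |

*Table 1: The separations behind (1), for every $L\ge2$.*

## 7 Conclusions

Position in a causal transformer plays the role of degree in a graph neural network, and it gives the same lead of one step. One extra layer always replaces absolute, rotary or ALiBi encodings. At every depth, doing without that layer can raise the required size from polylogarithmic to polynomial. The same gap separates rotary and absolute encodings from additive biases, and the positional rank of the first layer accounts for it.

Our results concern exact computation on worst-case inputs of a given length. They do not address training or length generalisation, where omitting the encoding can help [8]. We leave two questions open. The exponent $2/(L(L+1))$ is tight for $\mathrm{Chain}^{\rm tok}_L$, but other tasks may give a larger gap between encodings. We also have not determined whether absolute encodings are strictly stronger than rotary ones at every depth.

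## References

1. F. Barbero, A. Vitvitskyi, C. Perivolaropoulos, R. Pascanu, P. Veličković. Round and round we go! What makes rotary positional encodings useful? arXiv:2410.06205, 2024.
2. L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
3. J. Fox, B. Sudakov. Dependent random choice. *Random Structures & Algorithms* 38, 2011.
4. F. Geerts, F. Mazowiecki, G. A. Pérez. Let's agree to degree: Comparing graph convolutional networks in the message-passing framework. arXiv, 2020; ICML 2021.
5. S. Golkar et al. Contextual counting: A mechanistic study of transformers on a quantitative task. arXiv:2406.02585, 2024.
6. A. Haviv, O. Ram, O. Press, P. Izsak, O. Levy. Transformer language models without positional encodings still learn positional information. arXiv:2203.16634, 2022.
7. K. Irie. Why are positional encodings nonessential for deep autoregressive Transformers? Revisiting a petroglyph. arXiv:2501.00659, 2025.
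8. A. Kazemnejad, I. Padhi, K. Natesan Ramamurthy, P. Das, S. Reddy. The impact of positional encoding on length generalization in Transformers. arXiv:2305.19466, 2023.
9. A. Kozachinskiy et al. Strassen attention, split VC dimension and compositionality in Transformers. 2025.
10. N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.
11. O. Press, N. A. Smith, M. Lewis. Train short, test long: Attention with linear biases enables input length extrapolation. ICLR 2022.
12. C. Raffel et al. Exploring the limits of transfer learning with a unified text-to-text Transformer. *JMLR* 21, 2020.
13. C. Sanford, D. Hsu, M. Telgarsky. One-layer transformers fail to solve the induction heads task. arXiv, 2024.
14. P. Shaw, J. Uszkoreit, A. Vaswani. Self-attention with relative position representations. NAACL 2018.
15. J. Su et al. RoFormer: Enhanced Transformer with rotary position embedding. *Neurocomputing* 568, 2024.
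16. A. Vaswani et al. Attention is all you need. NeurIPS 2017.
17. H. Wen, Y. Zhang, Y. Chen, K. Lyu. Frontier language models struggle to copy: Text can be better viewed in 2D. arXiv:2607.16072, 2026.
18. A. Yang, M. Cadilhac, D. Chiang. Knee-deep in C-RASP: A Transformer depth hierarchy. NeurIPS 2025.
19. X. Ye, X. He, C. Liao, C. Wu, P. Lu. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763, 2026.
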